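# Differentially Private SGD with Fixed-Size Minibatches: The Privacy Gap to Poisson Subsampling Comes from the Mean Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private stochastic gradient descent (DP-SGD) is usually analyzed under Poisson subsampling, but it is most conveniently run with fixed-size minibatches. Under add/remove adjacency these need twice the noise, and that bound is attained. We show that for large batches the penalty has only two sources: the mean of the clipped gradients, and a parity effect of order $e^{-\pi^2\sigma^2/2}$, where $\sigma$ is the noise multiplier. As long as the released gradients indicate a mean of at most $\gamma$ clipping norms, ordinary fixed-size DP-SGD obeys the entire privacy curve of Poisson subsampling, with $1/\sigma$ replaced by $(1+\gamma)/\sigma+130e^{-\pi^2\sigma^2/2}+o(1)$. This holds for $\sigma\ge1.1$, for arbitrary losses, and under add/remove, zero-out and replace-one adjacency. Shuffling compares with balls-and-bins sampling in the same way. Neither correction can be removed. We also give a closed-form Rényi accountant, valid at every batch size and noise level, that is up to four times smaller than the tight worst-case one. For resampled batches and smooth Lipschitz losses, no condition on the released gradients is needed. For arbitrary losses, multiplying each batch sum by a secret scalar close to one removes the dependence on the mean.

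## 1 Introduction

DP-SGD (Abadi et al., 2016) draws its privacy from Gaussian noise and from the secrecy of the minibatches. Standard accountants assume Poisson subsampling, in which records join a batch independently. Training pipelines prefer batches of a fixed size, drawn afresh at each step or read from a shuffled dataset.

Birrell et al. (2024) compared fixed-size subsampling without replacement (FSwoR) with Poisson subsampling on memory, gradient variance and privacy. Fixed-size batches win on the first two. Under replace-one adjacency their privacy agrees with that of Poisson subsampling only to leading order in the sampling rate and in $1/\sigma^2$. Under add/remove adjacency they need twice the noise, because a new record pushes another one out of the batch. This factor is tight (Ganesh, 2024; Lebeda et al., 2025). Shuffling can also be much less private than Poisson accounting suggests (Chua et al., 2024; Annamalai et al., 2024).

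The theoretical lower bounds share one example, in which every other record has the same gradient, of maximal norm, at every step. A converging training run does not look like this. It is not obvious that this helps, since the displaced record can still point opposite to the new one, and the other gradients can be chosen adaptively in any dimension.

In this work we show that it helps as much as one could hope. (1) We give a non-asymptotic Rényi differential privacy (RDP) accountant that uses the norms of the released gradients and improves the worst-case bound by a factor of up to $4$. (2) For large batches, we bound the whole privacy curve of FSwoR by that of Poisson subsampling, and that of shuffling by that of balls-and-bins sampling, up to the mean gradient and a parity term. (3) We prove that both corrections are necessary. (4) For smooth Lipschitz losses, we obtain these gains for FSwoR in the worst case over datasets, with no change to the algorithm. (5) For arbitrary losses, we show that giving back a vanishing fraction of the variance saved by fixed-size batches removes the dependence on the mean.

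## 2 Background and Related Work

Wang et al. (2019) gave general RDP bounds for FSwoR, and Birrell et al. (2024) sharpened them for DP-SGD. Zhu et al. (2022) obtained dominating pairs. For add/remove adjacency these are the Poisson pairs (Mironov et al., 2019) at half the noise multiplier. Schuchardt et al. (2024) give mechanism-specific pairs that include the Poisson pair for replace-one adjacency. Balls-and-bins sampling, also called random allocation, places each record independently in one batch per epoch. It was analyzed by Chua et al. (2025) and by Feldman and Shenfeld (2025).

Existing ways around the factor of two change the data loader. Ganesh (2025) truncates Poisson batches, and Feldman et al. (2026) add a random number of dummy records. Thudi et al. (2024) give per-instance bounds that depend on the distribution of the gradients in a particular dataset. We keep the ordinary loader, and our bounds hold uniformly over datasets.

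Several of our tools come from earlier work. Appendix A starts from the coupling in Lemma A.1 of Birrell et al. (2024), and its treatment of a pass parallels the reduction of Feldman and Shenfeld (2025). Stopping on the basis of released values is in the spirit of propose-test-release (Dwork and Lei, 2009) and privacy filters (Feldman and Zrnic, 2021). Hájek (1960) related fixed-size sampling to centered Poisson sampling for scalar central limit theorems. Han and Niles-Weed (2024) proved a dimension-free comparison of a different kind for permutation mixtures. Our Theorem 3.3 combines exchangeable pairs (Stein, 1986) with the Poisson summation estimate behind the lattice smoothing parameter (Micciancio and Regev, 2007).

**Definition 2.1.** For $\alpha>1$ and $\lambda>0$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha},\qquad H_\lambda(P\|Q)=\int(P-\lambda Q)_+ .$$
A mechanism is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}\le\delta$ for all adjacent inputs. One pair of distributions *dominates* another if its $H_\lambda$ is at least as large for every $\lambda$.

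We use two standard composition facts. If each stage of an adaptive procedure is dominated by a given pair for every history, then the procedure is dominated by the product of those pairs (Zhu et al., 2022, Theorem 10). Bounds on $D_\alpha$ add under adaptive composition, and $D_\alpha\le c$ implies $H_{e^\epsilon}\le\delta$ for $\epsilon=c+\log(1/\delta)/(\alpha-1)$ (Mironov, 2017).

## 3 Privacy Bounds for SGD with Fixed-size Subsampling and Shuffling

### 3.1 Definitions and Initial Bounds

Let $g(\theta,x)\in\mathbb R^d$ be the clipped gradient of record $x$, so that $\|g\|\le C$. We consider the updates
$$\Theta_{t+1}=\Theta_t-\eta_tG_t,\qquad G_t=\frac1B\Big(\sum_{x\in b_t}g(\Theta_t,x)+C\sigma Z_t\Big),\qquad Z_t\sim N(0,I_d),\tag{1}$$
from a fixed initial point. Training consists of $R$ *passes*. Each pass shuffles the dataset uniformly and independently, and uses the first $M$ blocks of $B$ records as batches. There are $T=RM$ steps. The case $M=1$ is FSwoR, and taking $M$ as large as allowed gives training by shuffled epochs. The mechanism $\mathcal M$ releases every $G_t$.

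Adjacent datasets $D,D'$ share a common part $D_0$ of $n$ records, and each has the form $D_0$ or $D_0+x$. This covers add/remove and replace-one adjacency. It also covers zero-out adjacency, in which one of the two extra records has zero gradient. Put $q=B/(n+1)$.

Our benchmark for one pass is
$$\Pi_{q,r}=(1-Mq)\,N(0,I_M)+q\sum_{t=1}^MN(r\mathbf e_t,I_M).\tag{2}$$
Suppose that each record independently joins at most one of the $M$ batches, each with probability $q$. If the common records have zero gradient and the extra record has scalar gradient $aC$, then the normalized output of a pass has law $\Pi_{q,a/\sigma}$. This sampler is Poisson subsampling when $M=1$ and balls-and-bins sampling when $Mq=1$. For FSwoR under add/remove adjacency, the known tight bound is given by $\Pi_{q,2/\sigma}$ and $\Pi_{q,0}$.

Fix $\gamma>0$ in advance. Call step $t$ *loud* if
$$\|G_t\|^2>C^2\big(\gamma^2+d\sigma^2/B^2\big).\tag{3}$$
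The second term is the expected contribution of the noise. The *monitored* mechanism $\mathcal M^\gamma$ runs (1) unchanged and halts at the first loud step, without releasing it. Its guarantees also say something about $\mathcal M$: the two mechanisms give the same probability to every set of transcripts without loud steps.

Throughout, $\ell>0$ is a free parameter, and
$$\gamma_0=\gamma+\frac{2+\sigma(4d\ell)^{1/4}+\sigma\sqrt{8\ell}}{B},\qquad\gamma_1=\frac{1+\sqrt{2\ell}}{\sqrt B}.\tag{4}$$

### 3.2 Upper Bounds

We begin with an RDP bound, whose proof is short and shows the role of the mean. We then turn to the main result.

#### 3.2.1 RDP at Every Batch Size

For $\beta\in[1/2,1]$ and an integer $\alpha\ge2$, let $v=\beta^2(e^{4/\sigma^2}-1)$ and $J\sim\mathrm{Binomial}(M,1/(1+v))$. Define
$$\epsilon_\alpha(\beta)=\max\Big\{D_\alpha\big(\Pi_{\beta q,2/\sigma}\|\Pi_{q,0}\big),\ \frac{\log\mathbb E\big[(1-Mq+q(1+v)J)^{1-\alpha}\big]}{\alpha-1}\Big\}.\tag{5}$$
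Both entries are computed by finite sums. For the first, $e^{(\alpha-1)D_\alpha}$ is $\alpha!$ times the coefficient of $z^\alpha$ in the formal series
$$e^{(1-M\beta q)z}\Big(\sum_{k\ge0}e^{2k(k-1)/\sigma^2}(\beta qz)^k/k!\Big)^M .$$

**Theorem 3.1 (RDP Upper Bound: Add/Remove Adjacency).** *Let $n\ge MB$, $\gamma_0\le1$ and $\beta=(1+\gamma_0)/2$. For every loss, $D_0$ and $x$, there is a law $\widetilde P$ within total variation $3Tqe^{-\ell}$ of $\mathcal M^\gamma(D_0+x)$ such that, for all integers $\alpha\ge2$,*
$$\max\big\{D_\alpha(\widetilde P\|\mathcal M^\gamma(D_0)),\ D_\alpha(\mathcal M^\gamma(D_0)\|\widetilde P)\big\}\le R\,\epsilon_\alpha(\beta).$$
*Hence $\mathcal M^\gamma$ is $(\epsilon,\delta+3e^\epsilon Tqe^{-\ell})$-DP with $\epsilon=R\epsilon_\alpha(\beta)+\log(1/\delta)/(\alpha-1)$.*

The proof is in Appendix B. In effect, a small mean gradient halves the sampling rate in the worst-case bound.

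#### 3.2.2 The Whole Privacy Curve

Theorem 3.1 still contains the doubled sensitivity $2/\sigma$. Removing it requires using the randomness of the rest of the batch. For any $p\ge2$, set
$$\xi=\Big(6+\frac{8p}{\sigma^2}\Big)\sqrt{\frac pB}\,\exp\Big(\frac{4p}{\sigma^2}+\frac\ell p\Big),\qquad\omega=\omega(\sigma)=65e^{-\pi^2\sigma^2/2}+2\xi.\tag{6}$$

**Theorem 3.2 (Main Upper Bound).** *Let $n\ge(M+1)B$ and $\omega\le1/3$, and put*
$$\kappa=(\gamma_0+\gamma_1)/\sigma+2\omega .$$
*Let $r=0$ if $D=D_0$. Let $r=a/\sigma+\kappa$ if $D=D_0+x$, where $\sup_\theta\|g(\theta,x)\|\le aC$ and $a\le1$. Define $r'$ from $D'$ in the same way. Then, for every loss and every $\lambda>0$,*
$$H_\lambda\big(\mathcal M^\gamma(D)\|\mathcal M^\gamma(D')\big)\le H_\lambda\big(\Pi_{q,r}^{\otimes R}\,\|\,\Pi_{q,-r'}^{\otimes R}\big)+3(1+\lambda)Tqe^{-\ell}.\tag{7}$$

Fix $\sigma\ge1.1$ and let $B\to\infty$, with $\ell=O(\log B)$ and $d\ell=o(B^4)$. The choice $p=\max(2,\sigma\sqrt\ell/2)$ gives $\xi=B^{-1/2+o(1)}$, and so
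$$\kappa\longrightarrow\gamma/\sigma+130e^{-\pi^2\sigma^2/2}.\tag{8}$$
The last term is below $0.002$ at $\sigma=1.5$ and below $4\cdot10^{-7}$ at $\sigma=2$. There is no expansion in $q$, and the passes may have any length.

The key step is the following result, which has no dependence on the dimension. It says that dropping one term from a centered random sum can be imitated by a slight change in the noise. We write $\varphi$ for the standard Gaussian density and for its measure.

**Theorem 3.3 (Dropping One Summand).** *Take $2B$ vectors in $\mathbb R^d$ with sum zero and pairwise distances at most $2/\sigma$. Let $X=(X_1,\dots,X_B,X_1',\dots,X_B')$ be a uniformly random ordering of them, and let $S=X_1+\dots+X_B$. If $\omega\le1/3$, there are functions $w_X$ with $|w_X-1|\le\omega$ and $\int w_X\varphi=1$ such that*
$$\mathrm{TV}\big(S-X_1+Z,\ S+Z'\big)\le e^{-\ell}.$$
*Here $Z\sim\varphi$ is independent of $X$, and $Z'$ has density $w_X\varphi$ given $X$.*

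We prove Theorem 3.3 in Appendix C and deduce Theorem 3.2 in Appendix D.

**Remark 3.4.** Training need not halt. At a loud step one may add independent $N(0,3C^2\sigma^2B^{-2}I_d)$ noise to $G_t$ before releasing it, and continue. Theorem 3.1 remains true, as does Theorem 3.2 with $a=1$ for both records. The gradient estimate stays unbiased, and the noise is doubled only at loud steps.

#### 3.2.3 Smooth Losses

For smooth losses the monitor is unnecessary, because gradient descent cannot keep the mean gradient large for long. Let $M=1$ and $\eta_t=\eta$. Suppose that the loss of each record is $C$-Lipschitz, has an $L$-Lipschitz gradient, and starts within $F_0$ of its infimum. Convexity is not assumed. Put
$$\Gamma^2=\frac{F_0}{\eta TC^2}+L\eta\Big(1+\frac{\sigma^2(2d+3\ell/T)}{B^2}\Big)+\frac1B+\Big(2+\frac\sigma B\Big)\sqrt{\frac{2\ell}T}.$$
Apart from the last two terms, this is the usual convergence bound for the mean squared gradient of DP-SGD, in units of $C^2$.

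**Theorem 3.5 (Unmodified FSwoR).** *Let $\gamma>0$, $T_1=\lfloor T\Gamma^2/\gamma^2\rfloor$ and $\delta_1=(2T+3)e^{-\ell}$. Replace $\gamma_0$ in (4) by $\gamma+2/B$.*

*(a) Under the hypotheses of Theorem 3.1, $\mathcal M(D_0+x)$ and $\mathcal M(D_0)$ are within total variation $\delta_1$ of two laws whose divergences $D_\alpha$, in both directions, are at most $T\epsilon_\alpha(\beta)+T_1\epsilon_\alpha(1)$.*

*(b) Under the hypotheses of Theorem 3.2,*
$$H_\lambda(\mathcal M(D)\|\mathcal M(D'))\le H_\lambda\big(\Pi_{q,r}^{\otimes T}\otimes\Pi_{q,\bar r}^{\otimes T_1}\,\|\,\Pi_{q,-r'}^{\otimes T}\otimes\Pi_{q,-\bar r'}^{\otimes T_1}\big)+(1+\lambda)\delta_1 .$$
*Here $\bar r=0$ if $D=D_0$ and $\bar r=2/\sigma$ otherwise, and $\bar r'$ is defined likewise.*

The proof is in Appendix E. If $\Gamma\to0$, the choice $\gamma=\sqrt\Gamma$ gives $\gamma\to0$ and $T_1/T\to0$. So when the hyperparameters guarantee convergence in this sense, the factor of two is paid on a vanishing fraction of the steps.

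### 3.3 Lower Bounds

Both terms of (8) reflect real leakage.

**Theorem 3.6 (Lower Bounds).** *Fix $\sigma>0$, $\gamma\in(0,1]$, $a\in[0,1]$ and $q\in(0,1)$. Let $T=1$ and $d=2$, and let $B\to\infty$ with $B/(n+1)\to q$. Suppose that $r\ge0$ satisfies*
$$\limsup_{B\to\infty}\ \sup\ H_\lambda\big(\mathcal M^\gamma(D_0+x)\|\mathcal M^\gamma(D_0)\big)\le H_\lambda(\Pi_{q,r}\|\Pi_{q,0})\quad\text{for all }\lambda>0,$$
*where the supremum is over linear losses, datasets $D_0$, and records $x$ with gradient norm at most $aC$. Then*
$$r\ge\frac{a+\gamma}\sigma\qquad\text{and}\qquad r^2\ge\frac{a^2}{\sigma^2}+\log\big(1+4e^{-\pi^2\sigma^2}\big).$$

The proof is in Appendix F. The second bound comes from gradients $\pm C$ along one axis. Their mean is zero, but the parity of their sum reveals whether one of them was displaced. For $a=0$ the bound is asymptotic to $2e^{-\pi^2\sigma^2/2}$ as $\sigma$ grows, so the exponent in (8) is the best possible for a correction that is uniform in $a$. For $a=1$ and $\sigma\ge1.1$, the optimal limiting value of $r$ is determined to within $130e^{-\pi^2\sigma^2/2}$.

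### 3.4 Comparison with Birrell et al. (2024)

For one step of FSwoR under add/remove adjacency, the RDP bounds have the form $\frac\alpha2q^2c+O(q^3)$, with the following coefficients.

| Analysis | $c$ |
|---|---|
| Birrell et al. (2024), tight in the worst case | $e^{4/\sigma^2}-1$ |
| Theorem 3.1 | $\frac14(1+\gamma_0)^2(e^{4/\sigma^2}-1)$ |
| Benchmark pair in Theorem 3.2 | $e^{(1/\sigma+\kappa)^2}-1$ |
| Poisson subsampling | $e^{1/\sigma^2}-1$ |

As $\gamma_0\to0$, the second row exceeds the last by about $10\%$ at $\sigma=4$, and by about $4\%$ at the value $\sigma=6$ used by Birrell et al. For a finite example take $B=65{,}536$, $d=10^8$, $\sigma=4$, $\gamma=0.05$ and $\ell=30$. Then $\gamma_0<0.072$. At leading order, Theorem 3.1 allows about $3.5$ times as many steps for the same budget, with a total variation error below $3\cdot10^{-13}$ per epoch.

Under replace-one adjacency, their $q^2$ coefficients are $\alpha(e^{4/\sigma^2}-e^{2/\sigma^2})$ for FSwoR and $\alpha(e^{1/\sigma^2}-e^{-1/\sigma^2})$ for Poisson subsampling. These differ by a factor of about $3.8$ at $\sigma=1.5$. Theorem 3.2 turns their leading-order agreement into a comparison of whole privacy curves, up to $\kappa$.

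## 4 Comparison Between Fixed-size and Poisson Subsampling

### 4.1 Gradient Variance Comparison

Project the gradients on a fixed direction. Let $\bar g$ be their dataset mean, and let $\hat g_F$ and $\hat g_P$ be its fixed-size and Poisson estimates before noise is added. Birrell et al. (2024, Section 4.1) show that
$$\mathrm{Var}[\hat g_P]=\Big(1-\frac1{|D|}\Big)\mathrm{Var}[\hat g_F]+\Big(\frac1B-\frac1{|D|}\Big)\bar g^2 .$$
The variance that fixed-size batches save thus lies along the mean gradient. By Section 3, so does the privacy that they lose. This suggests exchanging one for the other.

Let $\mathcal M^{\mathrm{res}}$ be (1) with the batch sum multiplied, before noise is added, by a secret factor $m_t=e^{\tau\zeta_t-\tau^2/2}$. The $\zeta_t$ are independent standard Gaussians, and there is no monitor. The estimate is unbiased, and
$$\mathrm{Var}[m_t\hat g_F]=e^{\tau^2}\mathrm{Var}[\hat g_F]+(e^{\tau^2}-1)\bar g^2 .$$
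With $\tau=B^{-3/4}$ and $|D|\ge2B$, the first term grows by a factor $1+O(B^{-3/2})$. The second is an $O(B^{-1/2})$ fraction of the corresponding Poisson term.

### 4.2 Privacy Comparison

**Theorem 4.1 (Arbitrary Losses, No Monitor).** *Let $n\ge(M+1)B$ and $\bar m=e^{\tau\sqrt{2\ell}}$, and suppose that $\omega(\sigma/\bar m)\le1/3$. Then (7) holds for $\mathcal M^{\mathrm{res}}$, in every dimension, with*
$$\kappa=\frac{\bar m-1+\bar m\gamma_1}\sigma+2\,\omega(\sigma/\bar m)+\frac1{\tau(B-1)}.$$

The proof is in Appendix D. For fixed $\sigma\ge1.1$, $\tau=B^{-3/4}$ and $\ell=O(\log B)$, it gives $\kappa=130e^{-\pi^2\sigma^2/2}+O(B^{-1/4})$.

### 4.3 Memory Usage Comparison

Every mechanism above processes exactly $B$ real records per step, with no padding or truncation. For large batches, $\mathcal M^{\mathrm{res}}$ therefore combines the memory use and variance of fixed-size sampling with the privacy of Poisson subsampling, up to the parity term.

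## 5 Conclusion

For large batches, the privacy cost of a fixed batch size is set by the mean clipped gradient and an exponentially small parity effect. The contribution of the mean can be certified from the released gradients, bounded by a convergence argument, or hidden by one random scalar per step.

The results have limits. The term $\xi$ is not small at current batch sizes, so Theorems 3.2 and 4.1 are of asymptotic interest, and they do not cover $\sigma\le1$. Theorems 3.1 and 3.5(a) are the ones suited to numerical accounting. Shuffling must be uniform and fresh in each pass. It must leave one record of the larger dataset unused in Theorem 3.1, and one block of common records unused in Theorems 3.2 and 4.1. We do not treat sampling with replacement, and we report no experiments.

## References

Abadi, M., et al. (2016). Deep learning with differential privacy. *CCS*.

Annamalai, M. S. M. S., Balle, B., Hayes, J., and De Cristofaro, E. (2024). To shuffle or not to shuffle: Auditing DP-SGD with shuffling. arXiv:2411.10614.

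Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *JASA*.

Birrell, J., Ebrahimi, R., Behnia, R., and Pacheco, J. (2024). Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456.

Chua, L., et al. (2024). How private are DP-SGD implementations? *ICML*.

Chua, L., et al. (2025). Balls-and-bins sampling for DP-SGD. *AISTATS*.

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *JRSS B*.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

Feldman, V., McMillan, A., and Talwar, K. (2026). Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139.

Feldman, V. and Shenfeld, M. (2025). Privacy amplification by random allocation. *NeurIPS*.

Feldman, V. and Zrnic, T. (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.

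Ganesh, A. (2024). Tight group-level DP guarantees for DP-SGD with sampling via mixture of Gaussians mechanisms. arXiv:2401.10294.

Ganesh, A. (2025). Tighter privacy analysis for truncated Poisson sampling. arXiv preprint.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv preprint.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*

Lebeda, C. J., Regehr, M., Kamath, G., and Steinke, T. (2025). Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*

Mironov, I. (2017). Rényi differential privacy. *CSF*.

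Mironov, I., Talwar, K., and Zhang, L. (2019). Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

Schuchardt, J., Stoian, M., Kosmala, A., and Günnemann, S. (2024). Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867.

Stein, C. (1986). *Approximate Computation of Expectations*. IMS.

Thudi, A., Jia, H., Meehan, C., Shumailov, I., and Papernot, N. (2024). Gradients look alike: Sensitivity is often overestimated in DP-SGD. *USENIX Security*.

Wang, Y.-X., Balle, B., and Kasiviswanathan, S. (2019). Subsampled Rényi differential privacy and analytical moments accountant. *AISTATS*.

Zhu, Y., Dong, J., and Wang, Y.-X. (2022). Optimal accounting of differential privacy via characteristic function. *AISTATS*.

## A Moving the Extra Record into the Noise

Divide all gradients by $C\sigma$ and put $\rho=1/\sigma$. At step $t$, write $h_i$ for the normalized gradients of $D_0$ and $h_*$ for that of $x$. All have norm at most $\rho$. On $D_0$ the step computes $Y_t=S_t+Z_t$, where $S_t=\sum_{i\in b_t}h_i$. It is loud when $\|Y_t\|^2>d+(\gamma B\rho)^2$. Let $L_u(z)=\varphi(z-u)/\varphi(z)$.

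Fix a pass and the transcript before it. Let $Q$ be the joint law of the shuffle of $D_0$ and the noises in this pass.

On $D_0+x$, the record $x$ lands in each batch with probability $q$, and is otherwise unused. If it is unused, the batches have the same law as under $Q$. If it lands in batch $t$, their law is obtained from $Q$ by replacing a uniformly chosen member of $b_t$ with $x$. Indeed, in both descriptions the records of $D_0$ form uniformly random disjoint sets of the same sizes. Let $P_t$ be the law of the transcript in this case.

A *tilt* for step $t$ is a nonnegative function $W_t$ of the shuffle, the earlier transcript and the noise of step $t$, with mean one over that noise. Under $W_tQ$ the algorithm runs on $D_0$, but the noise of step $t$ has density $W_t\varphi$. The *error* of the tilt is the total variation distance between the resulting transcript law and $P_t$. For example,
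$$W_t^0=\frac1B\sum_{i\in b_t}L_{h_*-h_i}(Z_t)\tag{9}$$
has error zero. After a halt we always set $W_t=1$.

Given tilts with error at most $\delta_0$, let $\widetilde P$ be the law of the transcript when each pass is generated from $\Lambda Q$, where
$$\Lambda=1-Mq+q\sum_{t=1}^MW_t .\tag{10}$$
Each pass is then within $Mq\delta_0$ of the true pass on $D_0+x$. Coupling the passes in turn shows that $\widetilde P$ is within $Tq\delta_0$ of the true law. By data processing, it remains to bound divergences between the measures $\Lambda Q$.

**Lemma A.1.** *Let $A_1,\dots,A_M$ be adapted to a filtration, and let $A_1^*,\dots,A_M^*$ be independent copies of a variable $A^*$. Let $\mathcal C$ be one of the following classes:*

1. *convex Lipschitz functions on $\mathbb R$;*
2. *polynomials with nonnegative coefficients;*
3. *bounded smooth functions on $[0,\infty)$ with $\psi''\ge0\ge\psi'''$.*

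*In the last two cases assume that the variables are nonnegative, and in the third that $A^*$ takes finitely many values. If $\mathbb E[\psi(A_t)\mid\text{past}]\le\mathbb E\psi(A^*)$ for all $t$ and all $\psi\in\mathcal C$, then $\mathbb E\psi(\sum_tA_t)\le\mathbb E\psi(\sum_tA_t^*)$ for all $\psi\in\mathcal C$.*

*Proof.* Replace $A_M,A_{M-1},\dots,A_1$ in that order. Given the past, the function $y\mapsto\mathbb E\,\psi(\sum_{s<t}A_s+y+\sum_{s>t}A_s^*)$ lies in $\mathcal C$, so no replacement decreases the expectation. ∎

When we apply this lemma, the past includes the whole shuffle.

**Lemma A.2.** *If $\|S\|>\gamma_0B\rho$ and $\|u\|\le2\rho$, then $S+u+Z$ is loud with probability at least $1-e^{-\ell}$.*

*Proof.* Let $y=\|S+u\|$, so that $y\ge\gamma B\rho+(4d\ell)^{1/4}+\sqrt{8\ell}$. For $s>0$,
$$\mathbb Ee^{-s\|S+u+Z\|^2}=(1+2s)^{-d/2}e^{-sy^2/(1+2s)}\le e^{-s(d+y^2)+s^2(d+2y^2)}.$$
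By the Chernoff bound, with probability at least $1-e^{-\ell}$ the squared norm exceeds
$$d+y^2-2\sqrt{(d+2y^2)\ell}\ \ge\ d+y(y-\sqrt{8\ell})-\sqrt{4d\ell}\ \ge\ d+(\gamma B\rho)^2 .\qquad∎$$

## B Proof of Theorem 3.1: RDP Bound

**Lemma B.1.** *Let $u$ be a random vector with $\|u\|\le\Delta$, $\|\mathbb Eu\|\le\beta\Delta$ and $\mathbb E\|u\|^2\le\beta\Delta^2$, where $\beta\le1$. Let $W=\mathbb E_uL_u(Z)$. For a scalar standard Gaussian $\zeta$ and every integer $k\ge0$,*
$$\mathbb EW^k\le\mathbb E\big(1-\beta+\beta L_\Delta(\zeta)\big)^k .$$

*Proof.* For independent copies $u_1,\dots,u_k$, Gaussian integration gives
$$\mathbb EW^k=\mathbb E\exp\sum_{i<j}\langle u_i,u_j\rangle .$$
Expand the exponential. Each term is a positive coefficient times $\mathbb E\prod_{ij}\langle u_i,u_j\rangle$, where the product is over the edges of a loopless multigraph, with degrees $d_1,\dots,d_k$ say. This expectation is the contraction of the tensors $\mathbb Eu^{\otimes d_i}$ along the edges.

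By Cauchy–Schwarz, contracting two tensors along all their shared indices gives a tensor whose Frobenius norm is at most the product of their norms. Merging the vertices one at a time therefore bounds the expectation by $\prod_i\|\mathbb Eu^{\otimes d_i}\|_F$.

The hypotheses give $\|\mathbb Eu^{\otimes j}\|_F\le\beta\Delta^j$ for all $j\ge1$. For $j\ge2$ this follows from $\|\mathbb Eu^{\otimes j}\|_F\le\mathbb E\|u\|^j$. All these bounds are equalities for the scalar $u=\Delta\cdot\mathrm{Bernoulli}(\beta)$, which gives the right side. ∎

Let $\Delta=2\rho$. Take $W_t=W_t^0$ if $\|S_t\|\le\gamma_0B\rho$, and $W_t=1$ otherwise. In the second case Lemma A.2 shows that the runs with and without $x$ each halt with probability at least $1-e^{-\ell}$. So the error is at most $e^{-\ell}$.

In the first case, let $u=h_*-h_i$ with $i$ uniform in $b_t$. Then
$$\|\mathbb Eu\|\le(1+\gamma_0)\rho=\beta\Delta,\qquad\mathbb E\|u\|^2\le2\rho^2-2\langle h_*,S_t/B\rangle\le2(1+\gamma_0)\rho^2=\beta\Delta^2 .$$
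Thus in both cases the conditional moments of $W_t$ obey Lemma B.1. Lemma A.1, applied to the second class, gives
$$\mathbb E_Q\Lambda^\alpha\le\mathbb E\Big(1-M\beta q+\beta q\sum_tL_\Delta(\zeta_t)\Big)^\alpha .$$
This yields the first entry of (5).

For the other direction we use a two-point comparison in the style of Bennett (1962). Conditionally on the past, $W_t\ge0$, $\mathbb EW_t=1$ and $\mathbb EW_t^2\le1+v$. Let $W^*$ equal $1+v$ with probability $1/(1+v)$, and zero otherwise.

Given $\psi$ in the third class, let $f$ be the quadratic that agrees with $\psi$ at $0$ and to first order at $1+v$. Its leading coefficient is nonnegative by convexity. For each $y\ge0$, the Hermite remainder formula gives a point $y'\ge0$ with
$$\psi(y)-f(y)=\psi'''(y')\,y\,(y-1-v)^2/6\le0 .$$
Hence $\mathbb E\psi(W_t)\le\mathbb Ef(W_t)\le\mathbb Ef(W^*)=\mathbb E\psi(W^*)$. Since $Mq<1$, we may apply Lemma A.1 to $\psi(y)=(1-Mq+qy)^{1-\alpha}$. This bounds $\mathbb E_Q\Lambda^{1-\alpha}$ by the expectation in (5). Composing over the passes completes the proof. ∎

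## C Proof of Theorem 3.3: Dropping One Summand

We fade out $X_1$ continuously. The derivative of the resulting law is an infinitesimal translation, and we express it through swaps $X_j\leftrightarrow X_j'$, which preserve the law of $X$. Swaps move the sum in finite steps, so a periodic remainder is left over.

### C.1 Derivatives as Finite Differences

For $0<h\le\sqrt8$, let $\vartheta=e^{-2\pi^2/h^2}$ and
$$\nu(h)=\frac{4\pi\sum_{j\ge1}j\vartheta^{j^2}}{1-2\sum_{j\ge1}\vartheta^{j^2}} .$$
Both $\nu(h)/\vartheta$ and $\vartheta/h^2$ increase on this range. Evaluation at $h=\sqrt8$ and $h=2$ gives
$$\nu(h)\le1.3,\qquad2\nu(h)/h^2\le0.33,\qquad\nu(h)\le13e^{-2\pi^2/h^2}\ \text{ if }h\le2.\tag{11}$$

**Lemma C.1.** *For $u\in\mathbb R^d$ with $0<\|u\|\le\sqrt8$, there are functions $k_u=k_{-u}$ and $c_u$ with $0\le k_u\le4$, $|c_u|\le\nu(\|u\|)$ and $\int c_u\varphi=0$, such that*
$$\langle u,z\rangle\varphi(z)=(k_u\varphi)(z-u/2)-(k_u\varphi)(z+u/2)+(c_u\varphi)(z).\tag{12}$$

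For $u=0$ we set $k_0=c_0=0$.

*Proof.* We take functions of the coordinate along $u$, so it suffices to treat $d=1$ and $u=h>0$, and to find an even $k$. Poisson summation gives
$$\Psi(z):=\sum_{j\in\mathbb Z}\varphi(z+jh)=\frac1h\Big(1+2\sum_{j\ge1}\vartheta^{j^2}\cos\frac{2\pi jz}h\Big).$$
Let $c=-h\Psi'/\Psi$. This function is odd, $h$-periodic and bounded by $\nu(h)$. The function $f(z)=(hz-c(z))\varphi(z)$ is odd and sums to zero over every coset of $h\mathbb Z$. Define
$$(k\varphi)(y)=\sum_{j\ge0}f(y_j),\qquad y_j=y+(j+\tfrac12)h .$$
Identity (12) follows by telescoping, and the two properties of $f$ show that $k$ is even.

For $y\ge0$ we have $y_j\ge h/2$, so (11) gives $0\le f(y_j)\le1.33\,hy_j\varphi(y_j)$. Also,
$$\varphi(y_j-h/2)-\varphi(y_j+h/2)=2e^{-h^2/8}\sinh(hy_j/2)\varphi(y_j)\ge e^{-1}hy_j\varphi(y_j).$$
The left side sums to $\varphi(y)$. Therefore $0\le k\le1.33e<4$. ∎

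### C.2 Interpolation

**Lemma C.2.** *Let $X$ and $S$ be as in Theorem 3.3, but with pairwise distances at most $\Delta\le\sqrt8$. For $s\in[0,1]$ let $p_s(y)=\mathbb E\varphi(y-S+sX_1)$, and put $V_j=X_j-X_j'$. Then*
$$-\partial_sp_s(y)=\mathbb E\big[(f_s\varphi)(y-S)\big]+\mathbb E\big[(c_{V_1}\varphi)(y-S+sX_1)\big],\tag{13}$$
*where $f_s$ depends on $X$, satisfies $\int f_s\varphi=0$ for every $X$, and obeys*
$$\|f_s(Z)\|_p\le(6+p\Delta^2)\sqrt{p/B}\;e^{p\Delta^2/2}.\tag{14}$$
*The norm is taken over $X$ and an independent $Z\sim\varphi$.*

*Proof.* With $z=y-S+sX_1$ we have $-\partial_sp_s(y)=\mathbb E[\langle X_1,z\rangle\varphi(z)]$. Write $X_1=V_1+X_1'$. Since $z$ depends on $X$ only through $X_1,\dots,X_B$, we may replace $X_1'$ in the second part by its conditional mean $\bar X'=B^{-1}\sum_jX_j'$.

Apply (12) to the first part, with $u=V_1$. In the term $\mathbb E(k_{V_1}\varphi)(z+V_1/2)$, swap $X_1$ and $X_1'$. This sends $S$ to $S-V_1$ and $V_1$ to $-V_1$, so the term equals $\mathbb E(k_{V_1}\varphi)(y-S+sX_1'+V_1/2)$. Averaging over the $B$ exchangeable pairs gives (13) with
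$$f_s(z)=\frac1B\sum_jI_j(z)+\frac1B\sum_j\langle\bar X',z+sX_j\rangle L_{-sX_j}(z),$$
$$I_j(z)=\frac{(k_{V_j}\varphi)(z+sX_j-V_j/2)-(k_{V_j}\varphi)(z+sX_j'+V_j/2)}{\varphi(z)} .$$
Every summand integrates to zero against $\varphi$.

The vectors have mean zero, so each has norm at most $\Delta$. The same then holds for $sX_j-V_j/2=(s-\frac12)X_j+\frac12X_j'$ and for $sX_j'+V_j/2$. Since $0\le k_u\le4$ and $\|L_u(Z)\|_p=e^{(p-1)\|u\|^2/2}$, we obtain $\|I_j\|_p\le4\cdot2^{1/p}e^{p\Delta^2/2}$.

Swapping the $j$th pair changes the sign of $I_j$ and fixes the other $I_i$. We may therefore insert independent random signs. The Khintchine inequality, which holds with constant $\sqrt p$ for scalar and Hilbert space coefficients, and the Minkowski inequality give
$$\Big\|\frac1B\sum_jI_j\Big\|_p\le4\sqrt2\,\sqrt{p/B}\;e^{p\Delta^2/2}.$$
The same argument applied to $\bar X'=-(2B)^{-1}\sum_jV_j$ gives $\|\bar X'\|_p\le\frac\Delta2\sqrt{p/B}$. For fixed vectors $b$ and $u$ with $\|u\|\le\Delta$, a Gaussian change of measure gives
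$$\|\langle b,Z+u\rangle L_{-u}(Z)\|_p=e^{(p-1)\|u\|^2/2}\|\langle b,Z-(p-1)u\rangle\|_p\le\|b\|(\sqrt p+p\Delta)e^{p\Delta^2/2}.$$
These estimates prove (14), because $4\sqrt2+(y+y^2)/2\le6+y^2$ for $y=\Delta\sqrt p$. ∎

### C.3 Construction of $w_X$

The hypothesis $\omega\le1/3$ implies $\sigma>1$ and $\xi\le1/6$. For $\Delta\le\sqrt8/\sigma$, the right side of (14) is at most $\xi e^{-\ell/p}$. Any variable $F$ with $\|F\|_p\le\xi e^{-\ell/p}$ satisfies
$$\mathbb E(|F|-\xi)_+\le\xi^{1-p}\,\mathbb E|F|^p\le\xi e^{-\ell}.\tag{15}$$
Put $\nu=\nu(2/\sigma)\le13e^{-\pi^2\sigma^2/2}$ and $S^s=S-sX_1$. Integrating (13) gives
$$p_1(y)=\mathbb E\big[((1+F)\varphi)(y-S)\big]+e(y),$$
where
$$F=-\int_0^1f_s\,ds,\qquad e(y)=-\int_0^1\mathbb E(c_{V_1}\varphi)(y-S^s)\,ds .$$
We replace $F$ and $e$ by bounded weights that have mean zero for every $X$.

**The term $F$.** Clip $F$ to $[-\xi,\xi]$ and subtract the $\varphi$-mean of the result. Call this $\widetilde F$. Then $|\widetilde F|\le2\xi$ and $\int\widetilde F\varphi=0$. Since $\int F\varphi=0$, (15) gives $\mathbb E\int|F-\widetilde F|\varphi\le2\xi e^{-\ell}$.

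**The term $e$.** We use two independently noised copies of the sum. Let
$$\hat p_s(y,y')=\mathbb E\big[\varphi(y-S^s)\varphi(y'-S^s)\big].$$
This is the density $p_s$ for the doubled vectors $(X_j,X_j),(X_j',X_j')\in\mathbb R^{2d}$, whose pairwise distances are at most $\sqrt8/\sigma$. Let $\hat f_s$ be given by Lemma C.2 for these vectors, and let $F^*=\int_0^1|\hat f_s|\,ds$. By (11) and (13),
$$\partial_s\hat p_s\le1.3\,\hat p_s+\mathbb E\big[(|\hat f_s|\varphi)(y-S,y'-S)\big].$$
Grönwall's inequality and $\int_0^1e^{1.3s}ds\le2.1$ give
$$\int_0^1\hat p_s\,ds\le2.1\,\mathbb E\big[((1+F^*)\varphi)(y-S,y'-S)\big].$$
Since $2.1(1+\xi)\le2.5$, applying (15) to $F^*$ yields
$$\iint\Big(\int_0^1\hat p_s\,ds-2.5\,\hat p_0\Big)_+\le2.1\,\xi e^{-\ell}.\tag{16}$$

Now define
$$N(y,y')=-\int_0^1\mathbb E\big[(c_{V_1}\varphi)(y-S^s)\,\varphi(y'-S^s)\big]ds .$$
It satisfies $\int N\,dy'=e(y)$, $\int N\,dy=0$ and $|N|\le\nu\int_0^1\hat p_s\,ds$. Let $K$ be $N/\hat p_0$ clipped to $[-2.5\nu,2.5\nu]$. By (16), $\iint|N-K\hat p_0|\le2.1\nu\xi e^{-\ell}$. Set
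$$\widetilde E(z)=\int\big[K(S+z,y')-K(y',S+z)\big]\varphi(y'-S)\,dy' .$$
Then $|\widetilde E|\le5\nu$, and $\int\widetilde E\varphi=0$ for every $X$ by antisymmetry. Moreover,
$$\mathbb E(\widetilde E\varphi)(y-S)=\int\big[K(y,y')-K(y',y)\big]\hat p_0(y,y')\,dy' .$$
Since $\hat p_0$ is symmetric, this is within $L^1$ distance $4.2\nu\xi e^{-\ell}$ of $\int[N(y,y')-N(y',y)]\,dy'=e(y)$.

Finally, let $w_X=1+\widetilde F+\widetilde E$. Then $\int w_X\varphi=1$ and $|w_X-1|\le2\xi+5\nu\le\omega$. The density of $S+Z'$ differs from $p_1$ by at most $(2+4.2\nu)\xi e^{-\ell}\le e^{-\ell}$ in $L^1$. The construction is explicit, and in particular measurable in the vectors. ∎

## D Proofs of Theorem 3.2, Remark 3.4 and Theorem 4.1

Let $\Phi$ be the standard normal distribution function. Call a probability measure $\mu=W\varphi$, or its tilt $W$, *$r$-close* if
$$\mu(A)\le\Phi\big(\Phi^{-1}(\varphi(A))+r\big)\quad\text{for all measurable }A.$$
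This is the Gaussian trade-off condition of Dong et al. (2022). It is preserved by mixtures. By the Neyman–Pearson lemma $L_u$ is $\|u\|$-close. It follows that translating an $r$-close measure by $u$ gives an $(r+\|u\|)$-close measure.

**Lemma D.1.** *If $\int w\varphi=1$ and $|w-1|\le\omega\le1/3$, then $w$ is $2\omega$-close.*

*Proof.* Let $\mu=w\varphi$ and $s=\min(\varphi(A),1-\varphi(A))$, so that $|\mu(A)-\varphi(A)|\le\omega s$. Concavity of $\varphi\circ\Phi^{-1}$ gives $(\Phi^{-1})'(y)\le\sqrt{\pi/2}/\min(y,1-y)$. Between $\varphi(A)$ and $\mu(A)$ this minimum is at least $(1-\omega)s$. So $\Phi^{-1}$ changes by at most $\sqrt{\pi/2}\,\omega/(1-\omega)\le2\omega$. ∎

**Lemma D.2.** *Suppose that $D$ and $D'$ have tilts $W_t$ and $W_t'$ with error at most $3e^{-\ell}$, which are respectively $r$-close and $r'$-close for every shuffle and history. Then (7) holds.*

For the dataset $D_0$ we take all tilts equal to one, so that $\Lambda=1$ gives its exact law.

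*Proof.* Condition on the past. For a set $A$ with $\varphi(A)=\Phi(z)$ we have $\int_AW_t\varphi\le\Phi(z+r)$. Passing to the complement gives $\int_AW_t'\varphi\ge\Phi(z-r')$. Therefore, for every real $c$,
$$\mathbb E(W_t-\lambda W_t'-c)_+\le\sup_z\big[\Phi(z+r)-\lambda\Phi(z-r')-c\,\Phi(z)\big]\le\mathbb E\big(L_r(\zeta)-\lambda L_{-r'}(\zeta)-c\big)_+ .$$
The last step integrates over the half-line $\{\zeta>-z\}$. The variables $W_t-\lambda W_t'$ and $L_r(\zeta)-\lambda L_{-r'}(\zeta)$ have the same mean, so they are in convex order. Lemma A.1, applied to the first class, now gives
$$\mathbb E_Q(\Lambda-\lambda\Lambda')_+\le H_\lambda(\Pi_{q,r}\|\Pi_{q,-r'})\quad\text{for all }\lambda .$$
Compose over the $R$ passes. Returning to the true laws changes each by at most $3Tqe^{-\ell}$ in total variation, which adds at most $3(1+\lambda)Tqe^{-\ell}$. ∎

**Proof of Theorem 3.2.** Let $b_{M+1}$ be the first unused block of the shuffle of $D_0$. For step $t$, let $U=b_t\cup b_{M+1}$, and let $\bar h$ be the mean of the $h_i$ over $U$.

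Condition on the other batches, on the set $U$, and on the transcript before step $t$. The ordering of $U$ into $b_t$ and $b_{M+1}$ is still uniform. Later steps depend on this ordering only through $Y_t$. To bound the error of a tilt, it therefore suffices to compare the conditional laws of $Y_t$.

Pair the $j$th records of the two blocks. Given the unordered pairs, $S_t-B\bar h$ is a sum of $B$ vectors of norm at most $\rho$ with independent random signs. Its expected norm is at most $\rho\sqrt B$, so the bounded differences inequality gives
$$\Pr\big[\|S_t/B-\bar h\|>\gamma_1\rho\big]\le e^{-\ell}.\tag{17}$$

*Case 1: $\|\bar h\|>(\gamma_0+\gamma_1)\rho$.* Take $W_t=1$. By (17) and Lemma A.2, the runs with and without $x$ each halt with probability at least $1-2e^{-\ell}$. The error is at most $2e^{-\ell}$.

*Case 2: $\|\bar h\|\le(\gamma_0+\gamma_1)\rho$.* Apply Theorem 3.3 to the vectors $h_i-\bar h$, $i\in U$, so that $S=S_t-B\bar h$. Under $P_t$, the output has the law of
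$$B\bar h+(S-X_1+Z)+(h_*-\bar h).$$
This is within $e^{-\ell}$ of the law of $S_t+(Z'+h_*-\bar h)$. Let $W_t\varphi$ be the density of $Z'+h_*-\bar h$ given the ordering. By Lemma D.1, this tilt is $(2\omega+\|h_*-\bar h\|)$-close, and hence $r$-close.

Lemma D.2 completes the proof. ∎

**Proof of Remark 3.4.** The noise of a step is now a standard Gaussian pair $(Z_t,\hat Z_t)$, and a loud step releases $Y_t+\sqrt3\hat Z_t$. Where the earlier proofs tilted $Z_t$, use the same tilt. The extra noise is post-processing, so the error does not grow.

Where they set $W_t=1$ because the mean was large, instead shift $(Z_t,\hat Z_t)$ by $(u/4,\sqrt3u/4)$. Here $u=h_*-h_i$, with $i$ uniform in $b_t$. This shifts $Z_t+\sqrt3\hat Z_t$ by $u$, so the tilted and true outputs agree whenever both steps are loud. By Lemma A.2, together with (17) in the case of Theorem 3.2, the error is at most $3e^{-\ell}$.

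The shift has norm at most $\rho$. The tilt is therefore $\rho$-close. It also satisfies the hypotheses of Lemma B.1, because $\beta\ge1/2$. ∎

**Proof of Theorem 4.1.** The noise of a step is now $(\zeta_t,Z_t)$, and $Y_t=m_tS_t+Z_t$. Condition as in the proof of Theorem 3.2. Given $m=m_t\le\bar m$, apply Theorem 3.3 to the vectors $m(h_i-\bar h)$, with $\sigma/\bar m$ in place of $\sigma$. The output under $P_t$ is within $e^{-\ell}$ of
$$mS_t+m(h_*-\bar h)+Z'=m(1-1/B)S_t+\big[m(h_*+S_t/B-\bar h)+Z'\big].$$
This is a step on $D_0$ in which $\zeta_t$ is shifted by $\tau^{-1}\log(1-1/B)$ and $Z_t$ is replaced by the bracket.

If $m>\bar m$ or the event in (17) occurs, replace the bracket by a standard Gaussian. Each of these events has probability at most $e^{-\ell}$, so the total error is at most $3e^{-\ell}$.

Given the ordering and $\zeta_t$, the bracket is $r_1$-close, with $r_1=\bar m(a+\gamma_1)\rho+2\omega(\sigma/\bar m)$. The map $y\mapsto\Phi(\Phi^{-1}(y)+r_1)$ is concave, so by Jensen's inequality the joint law of $\zeta_t$ and the bracket is also $r_1$-close. The shift of $\zeta_t$ adds at most $1/(\tau(B-1))$, for a total of at most $a/\sigma+\kappa$. Lemma D.2 applies. ∎

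## E Proof of Theorem 3.5: Smooth Losses

**Few steps have a large mean.** Run (1) on any dataset. Let $\nabla_t$ be the gradient of the empirical loss at $\Theta_t$, and let $\hat g_t$ be the mean gradient of the batch. Clipping is inactive. Summing the descent inequality for smooth functions gives
$$\sum_t\langle\nabla_t,G_t\rangle\le\frac{F_0}\eta+\frac{L\eta}2\sum_t\|G_t\|^2\le\frac{F_0}\eta+L\eta C^2\Big(T+\frac{\sigma^2}{B^2}\sum_t\|Z_t\|^2\Big).$$
We also have the identity
$$\|\hat g_t\|^2=\langle\nabla_t,G_t\rangle+\langle\hat g_t-\nabla_t,\hat g_t\rangle-\frac{C\sigma}B\langle\nabla_t,Z_t\rangle .$$
Each of the following bounds fails with probability at most $e^{-\ell}$.

- $\sum_t\|Z_t\|^2\le2dT+3\ell$, by the chi-square tail bound of Laurent and Massart (2000).
- $\sum_t\langle\hat g_t-\nabla_t,\hat g_t\rangle\le TC^2/B+2C^2\sqrt{2T\ell}$, by Azuma–Hoeffding. The summands lie in $[-C^2/4,2C^2]$ and have conditional mean at most $C^2/B$.
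- $-\sum_t\langle\nabla_t,Z_t\rangle\le C\sqrt{2T\ell}$, since the summands are conditionally centered Gaussians with variance at most $C^2$.

Hence, with probability at least $1-3e^{-\ell}$, we have $\sum_t\|\hat g_t\|^2\le TC^2\Gamma^2$. On this event at most $T_1$ steps have $\|\hat g_t\|>\gamma C$.

**Part (b).** Generate each step as in Appendices A and D, and also release the index set $U$. Its conditional law is the same under both datasets. Call the step *bad* if it falls in Case 1 of Appendix D. For fixed $D_0$, this is determined by the enlarged transcript before $Y_t$ is drawn.

By (17), except with probability $Te^{-\ell}$, every bad step has $\|S_t\|>\gamma B\rho+2\rho$. The batch actually used differs from $b_t$ in at most one record, so such a step has $\|\hat g_t\|>\gamma C$. Stop the run just before the output of the $(T_1+1)$st bad step. This changes either law by at most $(T+3)e^{-\ell}$.

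On bad steps use the exact tilt (9), which is $2\rho$-close. On the other steps use the tilt of Case 2, at a total cost of at most $Tqe^{-\ell}$. Each law has now changed by at most $\delta_1$.

By the proof of Lemma D.2, a bad step is dominated by $(\Pi_{q,\bar r},\Pi_{q,-\bar r'})$ and any other step by $(\Pi_{q,r},\Pi_{q,-r'})$. A continuation with at most $i$ bad steps and $j$ other steps is dominated by the product of $i$ and $j$ copies of these pairs. This follows by induction on $i+j$, because the type of the next step is known before it is taken and the order of the factors does not affect $H_\lambda$. Taking $i=T_1$ and $j=T$ proves (b).

**Part (a).** Release $b_t$ in place of $U$, and call the step bad if $\|S_t\|>\gamma_0B\rho$. Stop as before, and use (9) at every step. By Appendix B, bad steps cost at most $\epsilon_\alpha(1)$ in either direction, and the other steps cost at most $\epsilon_\alpha(\beta)$. The same induction applies. ∎

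## F Proof of Theorem 3.6: Lower Bounds

For $P\ll Q$ we have $1+\chi^2(P\|Q)=2\int_0^\infty H_\lambda(P\|Q)\,d\lambda$. So if $P\ll Q$ and $((1-q)Q+qP,\,Q)$ is dominated by $(\Pi_{q,r},\Pi_{q,0})$, then
$$1+\chi^2(P\|Q)\le e^{r^2}.\tag{18}$$

**The mean.** Give every common record the gradient $-\gamma'C\mathbf e_1$, where $0<\gamma'<\gamma$, and give $x$ the gradient $aC\mathbf e_1$. The step is loud with probability tending to zero. After a translation, the laws of the first coordinate converge in total variation to $\Pi_{q,(a+\gamma')/\sigma}$ and $\Pi_{q,0}$. By (18), $r\ge(a+\gamma')/\sigma$. Now let $\gamma'\uparrow\gamma$.

**Parity.** Give the common records the gradients $\pm C\mathbf e_1$, in numbers that differ by at most one, and give $x$ the gradient $aC\mathbf e_2$. The batch sum has second moment $O(B)$, so again the step is loud with probability tending to zero. Write the normalized output as $(y_1,y_2)$ and consider the statistic
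$$\big(\cos\pi(\sigma y_1-B),\ y_2\big).$$
A sum of $k$ signs has the parity of $k$. Let $\zeta,\zeta'$ be independent standard Gaussians. When $x$ is not in the batch, the statistic has the law $Q$ of $(\cos\pi\sigma\zeta,\ \zeta')$. When $x$ is in the batch, it has the law $P$ of $(-\cos\pi\sigma\zeta,\ \zeta'+a/\sigma)$. Neither law depends on $B$, so data processing and the hypothesis give (18).

The means of the first coordinate differ by $2e^{-\pi^2\sigma^2/2}$, and its variance is at most one. By Cauchy–Schwarz, its $\chi^2$ divergence is at least $4e^{-\pi^2\sigma^2}$. The two coordinates are independent under both laws, and therefore
$$e^{r^2}\ge1+\chi^2(P\|Q)\ge\big(1+4e^{-\pi^2\sigma^2}\big)\,e^{a^2/\sigma^2}.\qquad∎$$
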